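# Diagonal Preconditioning Through Depth: The Optimal Condition Number of Gaussian Linear Networks

Claude

*Autonomous unpublished manuscript*

**Abstract** Batch normalization applies a diagonal preconditioner at every layer of a network. We ask what the best such preconditioner can achieve, and answer this for linear networks with Gaussian weights. The input has $p$ independent columns, the width is $m$, and the scaling at a layer may be any function of the data and of the weights up to that layer. Let $p\to\infty$ with $m/(c_*p^{3/2})\to\alpha\in(0,\infty)$, where $c_*\approx0.429$ is explicit. If $\alpha>1$, the infimum of the condition numbers that can be maintained at all deep layers is
$$\exp\big(\pi/\sqrt{\alpha^2-1}\big).$$
If $\alpha\le1$, no finite value can be maintained. An explicit rule approaches the optimum from every input. By comparison, batch normalization needs width of order $p^2$ to keep the fourth moment of the condition number bounded, while a different function of the column norms does so at width $O(p^{3/2}\log^2p)$.

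*Key words*: Diagonal Preconditioning, Condition Number, Batch Normalization, Products of Random Matrices.

## 1. Introduction

Rescaling the columns of a matrix is the cheapest way to improve its conditioning. For the least squares problem $\min_\theta\|X\theta-y\|^2$, a gradient step contracts the error by $1-\kappa(X)^{-2}$, where $\kappa$ is the ratio of the extreme nonzero singular values. Qu, Ye and Zhou (2020) analyzed column normalization with random matrix theory and gave algorithms for the scaling that minimizes $\kappa$. Later work made this optimization faster and more general (Jambulapati et al. (2023), Qu et al. (2025)).

Qu, Ye and Zhou also interpreted batch normalization (Ioffe and Szegedy (2015)) as adaptive diagonal preconditioning of hidden layers, and asked how it compares with the optimal choice. Their comparison was experimental and used a single layer. We study the question in depth, for the network
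$$X_{\ell+1}=X_\ell W_\ell D_\ell. \tag{1}$$
Here $X_0\in\mathbb R^{n\times p}$ has full column rank, the $W_\ell$ are independent standard Gaussian matrices with $m$ columns, and the $D_\ell$ are diagonal. As long as the rank is preserved, $X_\ell$ has the column space of $X_0$. Thus (1) preconditions the original regression, and $\kappa(X_\ell)$ governs gradient descent on the output layer.

Gaussian layers drive singular values apart at an exponential rate (Newman (1986)), an effect that Bjorck et al. (2018) connected to the need for normalization. The scalings must undo this. Three ways of choosing them are natural:

- Batch normalization: give every column of $X_\ell W_\ell D_\ell$ the same norm.
- Layerwise optimization: minimize a condition number of the current layer.
- Optimal adaptive scaling: use all information so far to keep every later layer well conditioned.

Earlier work concerns the first. Yang et al. (2019) showed that it orthogonalizes the data at infinite width. Daneshmand et al. (2020) proved, for a residual model and under technical assumptions, that it preserves rank $\Omega(\sqrt m)$, which corresponds to width of order $p^2$. Daneshmand et al. (2021) bounded the distance to orthogonality, assuming a lower bound on the smallest singular value. Meterez et al. (2023) obtained exact orthogonalization in the deep limit by using orthogonal weights, which do not spread the spectrum. Lange et al. (2021) developed batch normalization into an explicit preconditioner for training. To our knowledge, no previous result optimizes over scalings in (1) or gives a limit that applies to all of them.

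We solve the third problem exactly in high dimension. Table 1 summarizes the required widths.

| Scaling | Width for a bounded condition number | Result |
|---|---|---|
| Batch normalization | order $p^2$ is necessary | Proposition 1 |
| A function of column norms, or the layerwise Schatten optimum | $Cp^{3/2}\log^2p$ suffices | Proposition 2 |
| Optimal adaptive scaling | sharp threshold at $c_*p^{3/2}$ | Theorem 1 |

**Table 1** Widths in model (1). The first two rows concern $\mathbb E\kappa^4$, and the last concerns high probability bounds.

## 2. Diagonal Preconditioning and the Condition Number in Depth

### 2.1. The Optimal Condition Number

We write $\kappa(X_\ell)$ for the ratio of the largest to the $p$-th largest singular value. It is infinite if the rank drops.

DEFINITION 1. A *rule* chooses the diagonal matrix $D_\ell$ as a function of $X_0,W_0,\dots,W_\ell$ and, possibly, independent randomness.

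With $\zeta\sim\mathcal N(0,1)$, define
$$\rho=\min_{t>0}\frac{\mathbb E(t-\zeta)_+^2}{4t}\approx0.476,\qquad c_*=\frac1{2\sqrt6\,\rho}\approx0.429,$$
and let $t_*\approx0.84$ be the minimizer. Put $K(\alpha)=\exp(\pi/\sqrt{\alpha^2-1})$ for $\alpha>1$, and $K(\alpha)=\infty$ otherwise.

THEOREM 1. *Let $m/(c_*p^{3/2})\to\alpha\in(0,\infty)$ as $p\to\infty$, and fix $K>1$. There is $C=C(\alpha,K)$ such that the following holds for every $A>0$ and all sufficiently large $p$, uniformly over inputs $X_0$ of full column rank.*

*(a) If $K>K(\alpha)$, the rule in Algorithm 1 satisfies*
$$\mathbb P\big(\kappa(X_\ell)>K\big)\le p^{-A}\qquad\text{for all }\ell\ge C\sqrt p\,\log(2\kappa(X_0)).$$

*(b) If $K<K(\alpha)$, every rule satisfies*
$$\mathbb P\big(\kappa(X_j)\le K\text{ for all }j\in[\ell,\ell+C\sqrt p]\big)\le p^{-A}\qquad\text{for all }\ell\ge0 .$$

So a level above $K(\alpha)$ can be held over any polynomial number of consecutive deep layers, and a level below it cannot be held for $C\sqrt p$ layers. Part (b) does not exclude smaller values at isolated layers. In case (a), gradient descent on the output layer reaches relative error $\epsilon$ in $O(K^2\log\frac1\epsilon)$ iterations, even if $X_0$ has nearly parallel columns that no single diagonal scaling can repair.

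**Proof Strategy** The proof makes three observations precise.

- A Gaussian layer makes the log singular values repel through the kernel $\coth$, as for Brownian motion on ellipsoids (Norris et al. (1986)).
- An uneven scaling can push back, but it also reduces the effective width. At best it cancels a repulsion field of $L^2$ norm $\alpha/\sqrt3$.
- Among spectra in an interval of length $a=\log\kappa$, the uniform one has the weakest field. Its squared norm is $(1+\pi^2/a^2)/3$.

Equating the two norms gives $K(\alpha)$. Part (b) requires estimates that hold for all scalings simultaneously. Part (a) requires control of every singular value, including the extreme ones.

### 2.2. One Layer

Condition on the past. Let $X_\ell=U\Lambda^{1/2}V^T$ be a thin singular value decomposition, with $\Lambda=\operatorname{diag}(\lambda_i)$, $\lambda_i=e^{2x_i}$ and $x_1\le\dots\le x_p$. The columns $g_1,\dots,g_m$ of $G=V^TW_\ell$ are independent standard Gaussian vectors in $\mathbb R^p$. Up to a common factor, the squared singular values of $X_{\ell+1}$ are the eigenvalues of
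$$\Lambda^{1/2}M\Lambda^{1/2},\qquad M=I+E=\sum_j\omega_jg_jg_j^T,\qquad\omega_j\propto(D_\ell)_{jj}^2 .$$
All our potentials are scale invariant, so we may normalize $\omega$ freely.

Let $\mu$ and $\mu_E$ be the empirical laws of the log singular values before and after the layer. For smooth $f$ write $f_i'=f'(x_i)$. By the Daleckii–Krein formula, the second order Taylor polynomial of $E\mapsto\int f\,d(\mu_E-\mu)$ is
$$T_f(E)=\frac1{2p}\sum_if_i'E_{ii}+\frac1{8p}\sum_{i,k}J_{ik}E_{ik}^2,\qquad J_{ik}=(f_i'-f_k')\coth(x_i-x_k)-f_i'-f_k'. \tag{2}$$
At coinciding points the product with $\coth$ means $f''$. With
$$N_\mu(f)=\tfrac12\int\!\!\int(f'(y)-f'(z))\coth(y-z)\,d\mu(y)\,d\mu(z),$$
we have $\sum J_{ik}=2p^2\big(N_\mu(f)-\int f'd\mu\big)$.

We write $Y=O_*(y)$ if $\|Y\|_{L^r}\le p^{o(1)}y$ for every fixed $r$. An event is *overwhelming* if it fails with probability $O(p^{-A})$ for every $A$. One-layer estimates are conditional on the past and uniform in it. Constants $c,C>0$ do not depend on $p$. We write $B^\circ$ for the traceless part of $B$ and $\|B\|_3$ for its Schatten 3-norm. Standard facts (F1)–(F5) are listed in Appendix A.

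## 3. Potential Functions for the Spectrum

Let $x(s)$, $0<s<1$, be the quantile function of $\mu$, and let $\bar x$ be its mean. Norms and inner products of functions are in $L^2(0,1)$. We write $y_{st}=y(s)-y(t)$, and $\iint$ denotes integration over $0<t<s<1$. The use of convexity in the quantile function follows McCann (1997).

### 3.1. The Log-Uniform Spectrum

For $a>0$, define the uniform profile and its repulsion field by
$$x^*(s)=a(s-\tfrac12),\qquad v(s)=\frac1a\log\frac{\sinh(as)}{\sinh(a(1-s))}.$$
Then $v$ is odd about $1/2$, and $v'(s)=\coth(as)+\coth(a(1-s))>2$.

LEMMA 1. *(i) For nondecreasing $y\in L^2$, $\langle y,v\rangle=\iint y_{st}\coth x^*_{st}$.*

*(ii) $\|v\|^2=(1+\pi^2/a^2)/3$.*

*(iii) If $x$ is nondecreasing with values in an interval of length $a$, then $\iint v_{st}\coth x_{st}\ge\|v\|^2$, where $\coth0=\infty$.*

*Proof* For $y=\mathbf 1_{(u,1)}$, direct integration shows that both sides of (i) equal $\int_u^1v$. Tonelli's theorem gives the general case.

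Inverting $z=av(s)$ gives $s=\frac1{2a}\log\frac{1+e^{z+a}}{1+e^{z-a}}$. This is the distribution function of the sum of a standard logistic variable and an independent uniform variable on $[-a,a]$. Its variance is $(\pi^2+a^2)/3$, proving (ii).

For (iii), we claim that
$$P(u)=\int_0^u\!\!\int_u^1\frac{v_{st}}{\sinh^2(a(s-t))}\,ds\,dt$$
is constant on $(0,1)$. It is finite. Removing the strip $s-t<\delta$, differentiating, and letting $\delta\to0$ gives
$$P'(u)=\mathrm{p.v.}\!\int_0^1\frac{v(s)-v(u)}{\sinh^2(a(s-u))}\,ds .$$
Put $w(s)=a^{-1}\log\sinh(as)$, so that $v(s)=w(s)-w(1-s)$. Integrate by parts with the antiderivative $-\coth(a(s-u))-\coth(au)$, which vanishes at $s=0$. The addition formula for $\coth$ yields
$$I(u):=\mathrm{p.v.}\!\int_0^1\frac{a\,(w(s)-w(u))}{\sinh^2(a(s-u))}\,ds=1-(w(1)-w(u))v'(u)-v(u)\coth(au).$$
Hence $aP'(u)=I(u)-I(1-u)=v(u)v'(u)-v(u)v'(u)=0$.

By convexity, $\coth x_{st}\ge\coth x^*_{st}-(x_{st}-x^*_{st})/\sinh^2x^*_{st}$. Multiply by $v_{st}\ge0$ and integrate. By (i), the right side becomes $\|v\|^2-P\cdot(x(1^-)-x(0^+)-a)\ge\|v\|^2$. ∎

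### 3.2. Smoothed Rank Potentials

Lemma 1 suggests potentials of the form $\langle h,x\rangle$. These are not smooth where singular values meet, so we regularize them.

Let $h$ be smooth on $[0,1]$, with $h'>0$ and $\int h=0$. Let $Z=\gamma Z_0$, where $Z_0$ has a fixed smooth density that is positive exactly on $(-1,1)$. Let $S$ be uniform on $(0,1)$ and independent of $Z$, and let $\Psi$ be the distribution function of $Y=x(S)+Z$. Define
$$R(\mu)=\mathbb E\big[Y\,h(\Psi(Y))\big],\qquad r_\mu'(y)=\mathbb E\,h(\Psi(y+Z)).$$

LEMMA 2. *(i) The function $r_\mu$ is convex, and its derivatives of each order are bounded uniformly in $\mu$. Moreover,*
$$\int r_\mu'\,d\mu=0,\quad\|r_\mu'\circ x\|\le\|h\|,\quad\langle r_\mu'\circ x,v\rangle\le\langle h,v\rangle,\quad|R(\mu)-\langle h,x\rangle|\le\gamma\|h\|.$$

*(ii) If $\tilde\mu$ has quantile function $\tilde x$, then $R(\tilde\mu)\ge R(\mu)+\langle r_\mu'\circ x,\tilde x-x\rangle$.*

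*(iii) Given $h,T,\epsilon$, every sufficiently small $\gamma$ satisfies, for all empirical laws $\mu$,*
$$N_\mu(r_\mu)\ge\iint h_{st}\min(\coth x_{st},T)-\epsilon .$$

*Proof* The variable $\Psi(Y)$ is uniform, and $r_\mu'(x(S))=\mathbb E[h(\Psi(Y))\mid S]$. Also $R(\mu)$ is the inner product of $h$ with the quantile function of $Y$, which is within $\gamma$ of $x$. Differentiation, Jensen's inequality and the rearrangement inequality give (i). Rearrangement also gives $R(\tilde\mu)\ge\mathbb E[(\tilde x(S)+Z)h(\Psi(Y))]$, which is (ii).

For (iii), let $\beta=\epsilon/(T\|h'\|_\infty)$. If every interval of length $4\gamma$ has mass at most $\beta$, then $|\Psi(x(s)+Z)-s|\le\beta$. So $|r_\mu'(x(s))-h(s)|\le\epsilon/T$, and the claim follows by truncating $\coth$ in the nonnegative integrand of $N_\mu$.

Otherwise some interval of length $\gamma/2$ has mass at least $\beta/8$. On it $\Psi'\ge c\beta/\gamma$, and hence $r_\mu''\ge c\beta/\gamma$. Since $\coth d\ge1/d$, we get $N_\mu(r_\mu)\ge c\beta^3/\gamma$. For small $\gamma$ this exceeds $T\|h'\|_\infty$, which bounds the right side. ∎

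Our potentials have the form $F=c_1R+c_2\operatorname{Var}$, with first variation $f=c_1r_\mu+c_2(\cdot-\bar x)^2$. Note that $\int f'd\mu=0$. We write $F(E)$ for $F(\mu_E)$.

LEMMA 3. *(i) Fix $L$. If $x_p-x_1\le L$ and $I+E$ has spectrum in $[1/L,L]$, then*
$$F(E)-F(0)=T_f(E)+\operatorname{Rem}(E)+O\big(\|\operatorname{diag}E\|_F^2/p+\|E\|_F^4/p^2\big),$$
*where $\operatorname{Rem}(0)=0$ and*
$$|\operatorname{Rem}(E)-\operatorname{Rem}(\tilde E)|\le C\|E-\tilde E\|_3(\|E\|_3+\|\tilde E\|_3)^2/p.$$

*(ii) If $c_1,c_2\ge0$, $H=\operatorname{diag}(f_i')$ and $M=I+E\succ0$, then*
$$p\,(F(E)-F(0))\ge\tfrac12\operatorname{tr}(H\log M)+\tfrac{c_2}4\|(\log M)^\circ\|_F^2 .$$

*Proof* See the appendix.

## 4. Limits of Adaptive Diagonal Preconditioning

A rule sees $G$ before it chooses $\omega$, so we need estimates that are uniform in $\omega$. For $\omega\ge0$ with $|\omega|:=\sum\omega_j\le1$, set $E(\omega)=\sum_j\omega_j(g_jg_j^T-I)$.

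LEMMA 4. *Let $m$ be as in Theorem 1 and fix $L,b>0$. Let $J$ be symmetric and $H$ diagonal, both deterministic with bounded entries, with $\operatorname{tr}H=0$ and $\|H\|_F^2\le b^2p$. On an overwhelming event, the following hold for all $\omega$, with $E=E(\omega)$.*

*(i) $\big|\sum J_{ik}E_{ik}^2-\|\omega\|_2^2\sum J_{ik}\big|\le p^{1.8}\|\omega\|_2^2$ and $|\operatorname{tr}E|\le p^{0.6}$.*

*(ii) If $\omega$ has $r$ nonzero entries and $M=I+E$ has spectrum in $[1/L,L]$, then*
$$|\operatorname{tr}(H\log M)|\le(1+\|(\log M)^\circ\|_F)\sqrt{r/p}\,\log p .$$

*(iii) If $|\omega|\ge\frac12$ and $\|\omega\|_\infty\le p^{-1.1}$, then all but $2\lceil p^{0.1}\rceil$ eigenvalues of $E$ have modulus at most $p^{-0.05}\log p$.*

*(iv) $|\omega|\cdot\operatorname{tr}(HE)/(2p)\ge-\big(\alpha b/\sqrt3+o(1)\big)\,p\|\omega\|_2^2/4$.*

*Proof* See the appendix.

*Proof of Theorem 1(b)* Let $a=\log K$. By Lemma 1(ii), $K<K(\alpha)$ means $\|v\|>\alpha/\sqrt3$. Choose $\epsilon>0$ so that, with $b=\|v\|+2\epsilon a$,
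$$\|v\|^2-2\epsilon>\alpha b/\sqrt3. \tag{3}$$

**The potential.** Let $h^{(T)}$ be odd about $1/2$ with derivative $(1/v'+1/T)^{-1}$. This derivative is smooth and positive on $[0,1]$ and increases to $v'$, so $|h^{(T)}|\le|v|$. The functionals
$$x\mapsto\iint h^{(T)}_{st}\min(\coth x_{st},T)$$
are continuous on the $L^2$-compact set of nondecreasing maps into $[0,a]$. By Lemma 1(iii), they increase to a limit that is at least $\|v\|^2$. By compactness, one of them exceeds $\|v\|^2-\epsilon$ on the whole set.

Fix that $T$, take $h=h^{(T)}$, choose $\gamma$ by Lemma 2(iii), and let $F=R+\epsilon\operatorname{Var}$. Whenever $\kappa(X_\ell)\le K$, we have $|F|\le C$, and $H=\operatorname{diag}(f'_i)$ satisfies
$$N_\mu(f)\ge\|v\|^2-2\epsilon,\qquad\|H\|_F^2\le b^2p. \tag{4}$$

We show that, on an overwhelming event, every scaling with $\kappa(X_{\ell+1})\le K$ increases $F$ by at least $cp^{-1/2}$. This can happen at most $C\sqrt p$ times in a row, so a union bound proves (b).

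Apply Lemma 4 with this $H$ and three choices of $J$: the matrix in (2), the all-ones matrix, and the identity. Normalize $|\omega|=1$ and put $Q=p^2\|\omega\|_2^2\ge p^2/m$. Since $\kappa(M)\le K^4$ and $\operatorname{tr}M\sim p$, the spectrum of $M$ lies in a fixed interval $[1/L,L]$. Lemma 4(i) gives $\|E^\circ\|_F^2\sim\|E\|_F^2\sim Q$.

**Case 1: $Q\ge p^{0.51}$.** Let $y=\|(\log M)^\circ\|_F$. The logarithm is bi-Lipschitz on $[1/L,L]$, so $y^2\ge cQ$. Lemmas 3(ii) and 4(ii), with $r\le m$, give
$$p\,(F(E)-F(0))\ge\epsilon y^2/4-C(1+y)p^{1/4}\log p\ge\sqrt p .$$

**Case 2: $Q<p^{0.51}$.** Split $\omega=\omega^{1}+\omega^{2}$, where $\omega^1$ holds the entries larger than $p^{-1.1}$, and put $E_i=E(\omega^i)$. Then $\omega^1$ has at most $p^{0.71}$ nonzero entries, and $|\omega^1|\le p^{1.1}\|\omega\|_2^2=o(1)$.

We have $\frac12I\preceq I+E_1\preceq I+M$, so $\|E_1\|,\|E_2\|\le C$. Enlarging $L$, Lemmas 3(ii) and 4(ii) give
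$$F(E_1)-F(0)\ge-C/p. \tag{5}$$

By Lemma 4(i), $E$, $E_1$ and $E_2$ have squared Frobenius norm $O(p^{0.51})$, and their diagonals have squared norm $O(p^{0.31})$. Hence $\|E\|_3^3,\|E_1\|_3^3\le Cp^{0.51}$. Lemma 4(iii) gives $\|E_2\|_3^3\le Cp^{0.46}\log p$. Therefore
$$|\operatorname{Rem}(E)-\operatorname{Rem}(E_1)|\le Cp^{-0.49-1/60}\log p=o(p^{-1/2}).$$
The other errors in Lemma 3(i) are also $o(p^{-1/2})$.

Put $\tau=p\|\omega^2\|_2^2/4\ge p|\omega^2|^2/(4m)\ge cp^{-1/2}$. Using Lemma 4(i) for $\omega$ and $\omega^1$, and then Lemma 4(iv) for $\omega^2$,
$$F(E)-F(E_1)=\frac{\operatorname{tr}(HE_2)}{2p}+\tau N_\mu(f)+o(p^{-1/2})\ge\tau\Big(N_\mu(f)-\frac{\alpha b}{\sqrt3}-o(1)\Big).$$
By (3), (4) and (5), $F(E)-F(0)\ge cp^{-1/2}$. ∎

## 5. Optimal Adaptive Diagonal Preconditioning

### 5.1. The Algorithm

The extremal weights in Lemma 4(iv) are proportional to $(t_*-\xi_j)_+$, where $\xi_j$ is a standardized quadratic score of column $j$. We clip them to keep $D_\ell$ invertible. For $\eta\in(0,1)$ define
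$$\psi(z)=\min\{\max\{t_*-z,\eta\},1/\eta\},\qquad\rho_\eta=\frac{-\mathbb E[\zeta\psi(\zeta)]\,\mathbb E\psi(\zeta)}{\mathbb E\psi(\zeta)^2},\qquad\alpha_\eta=\frac{\alpha\rho_\eta}\rho .$$
For $w=(t_*-\zeta)_+$, stationarity of $t_*$ gives $\mathbb Ew^2=2t_*\mathbb Ew$, and so $-\mathbb E\zeta w=t_*\mathbb Ew$. It follows that $\rho_\eta\to\mathbb Ew/2=\rho$ as $\eta\to0$.

**Algorithm 1**

*Step 0.* Given $K>K(\alpha)$, choose $\eta$ with $a:=\log K(\alpha_\eta)<\log K$. With $v$ defined by this $a$, let $s_i=(i-\frac12)/p$ and $H=\operatorname{diag}(v(s_i))$.

*Step 1.* At layer $\ell$, compute $G=V^TW_\ell$ as in Section 2.2, and the scores $\xi_j=g_j^THg_j/(\sqrt2\|H\|_F)$.

*Step 2.* Set $(D_\ell)_{jj}=\sqrt{\psi(\xi_j)}$, increase $\ell$, and return to Step 1.

Normalize $\omega_j=\psi(\xi_j)/(m\,\mathbb E\psi(\xi_1))$, and put
$$\tau=\frac{p\,\mathbb E\psi(\zeta)^2}{4m(\mathbb E\psi(\zeta))^2}\asymp p^{-1/2}.$$

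LEMMA 5. *Uniformly in $i\ne k$,*
$$\mathbb EE_{ii}=-(2+o(1))\tau v(s_i),\qquad\mathbb EE_{ik}^2=(4+o(1))\tau/p .$$
*Also $E_{ii}=O_*(p^{-1/2})$, $E_{ik}=O_*(p^{-3/4})$, $\|E\|=O_*(p^{-1/4})$, and $\mathbb E\|M^{\pm1}\|^\theta\le C^\theta$ for $1\le\theta\le\log^2p$.*

*Proof* We have $\operatorname{tr}H=0$, $\|H\|=O(\log p)$ and $\|H\|_F\sim\sqrt p\|v\|$. So the score $\xi$ of a column and any two of its coordinates $g(i),g(k)$ converge, uniformly, to independent standard normals. Sign symmetry gives $\mathbb EE_{ik}=0$, and the second formula follows. Gaussian integration by parts gives
$$\mathbb E[\psi(\xi)(g(i)^2-1)]=\frac{\sqrt2\,v(s_i)}{\|H\|_F}\,\mathbb E[\psi'(\xi)g(i)^2].$$
The last expectation tends to $\mathbb E[\zeta\psi(\zeta)]$. Since $\|v\|=\alpha_\eta/\sqrt3\sim2\sqrt2\rho_\eta m/p^{3/2}$, the first formula follows. The remaining bounds come from Bernstein's inequality, (F2) and (F3), because $\eta\le\psi\le1/\eta$. ∎

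### 5.2. The Extreme Singular Values

We use soft spectral edges, adapting the barriers of Batson et al. (2012) and Srivastava and Vershynin (2013). Fix $b>0$, and let $q=\lceil\log p\rceil$ and $\phi(y)=\sum_{l=1}^qe^{lby}$. Define $u(x)$ by
$$\frac1p\sum_i\phi(x_i-u(x))=1,\qquad\text{and set}\quad U_b=u(x)+u(-x).$$
The equation implies $e^{qb(x_p-u)}\le p$ and $e^{b(x_p-u)}\ge\frac12$. Hence
$$|U_b-\log\kappa(X_\ell)|\le2/b. \tag{6}$$

Let $e(s)=v(s)-(2s-1)$. This function is increasing, odd about $1/2$, and unbounded. Its average $\bar e(\beta)$ over $[1-\beta,1]$ is therefore positive for $\beta<1$ and tends to infinity as $\beta\to0$.

LEMMA 6. *Under Algorithm 1, the increment of $U_b$ is $O_*(p^{-1/2})$ and has mean at most $(4b+o(1))\tau$. Fix $\beta\in(0,\frac12]$. Suppose that an interval $\mathcal I$ has at most $\beta p$ of the $x_i$ strictly on each side of it, and that $U_b>|\mathcal I|+10/b$. Then the mean is at most*
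$$\big(4b-\tfrac12\bar e(3\beta/2)+o(1)\big)\tau .$$
*These bounds require no restriction on $\kappa(X_\ell)$.*

*Proof* See the appendix.

### 5.3. Analysis of Potential Reduction

*Proof of Theorem 1(a)* We control three potentials in turn.

**Stage 1: a bounded condition number.** Choose $b$ with $4b<\bar e(3/4)/4$, and apply Lemma 6 with $\beta=\frac12$ and $\mathcal I$ a median point. The mean increment of $U=U_b$ is at most $C\tau$ always, and at most $-c\tau$ when $U>10/b$.

Let $\theta=A'\log p$ for a fixed $A'$. The increment is at most $\frac12\log\kappa(M)$, and on an overwhelming event its modulus is at most $p^{-0.4}$. Use Taylor's formula on that event, and Cauchy–Schwarz with Lemma 5 off it. This gives
$$\mathbb Ee^{\theta U(\ell+1)}\le(1-c\theta\tau)\,\mathbb Ee^{\theta U(\ell)}+C\theta\tau e^{10\theta/b}.$$
Hence $\mathbb Ee^{\theta U(\ell)}\le e^{\theta(U(0)-c\tau\ell)}+Ce^{10\theta/b}$. By (6) and Markov's inequality, for $\ell\ge C\sqrt p\log(2\kappa(X_0))$,
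$$\mathbb P\big(\log\kappa(X_\ell)>L\big)\le Cp^{-A'},\qquad L:=12/b+1 .$$

Now consider a window of $C'\sqrt p$ such layers, ending at the layer of interest. Overwhelmingly, $\log\kappa\le L$ throughout it.

We use the following observation twice. Suppose a process starts below a constant, has increments $O_*(p^{-1/2})$, and has conditional mean increments at most $-c\tau$ while above a level $y$. By Burkholder's inequality, its martingale part is $O_*(p^{-1/4})$ over the window. So, overwhelmingly, it falls to level $y$ within $O(\sqrt p)$ layers and then stays below $y+o(1)$. We apply this to processes stopped when the conclusion of an earlier stage fails.

**Stage 2: the bulk.** Let $\epsilon=(\log K-a)/15$. Choose $\beta\le\frac12$ with $\frac12\bar e(3\beta/2)>4/\epsilon+1$, and put $\delta=\beta\epsilon^2$. Define $R$ with $h=x^*$, and let
$$F=\tfrac12\operatorname{Var}-R+\tfrac12\|x^*\|^2 .$$
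By Lemma 2(i), $F$ is within $\gamma\|x^*\|$ of $\frac12\|x-\bar x-x^*\|^2$.

By Lemmas 3(i) and 5, the increment of $F$ is $O_*(p^{-1/2})$ and has mean
$$\tau\big(N_\mu(f)-\langle f'\circ x,v\rangle+o(1)\big).$$
The event $\|E\|>\frac12$ is negligible here, because the increment is always $O((1+\|\log M\|)^2)$. By Lemma 2, for any $T,\epsilon'>0$ and small $\gamma$, the bracket is at most $\mathcal D_T(x)+\epsilon'+o(1)$, where
$$\mathcal D_T(x)=\iint x_{st}\coth x_{st}-\iint x^*_{st}\min(\coth x_{st},T)-\langle x-x^*,v\rangle .$$

By Lemma 1(i), as $T\to\infty$ the continuous functionals $\mathcal D_T$ decrease to
$$\iint(x_{st}-x^*_{st})(\coth x_{st}-\coth x^*_{st}).$$
This lies in $[-\infty,0)$ unless $x-x^*$ is constant. By compactness, some $T$ gives $\mathcal D_T\le-2c$ for all nondecreasing $x$ of range at most $L$ with $\|x-\bar x-x^*\|^2\ge\delta/4$.

Take $\epsilon'=c/2$, and take $\gamma$ small enough that also $\gamma\|x^*\|\le\delta/16$. Then the mean increment is at most $-c\tau$ whenever $F>\delta/4$. After $O(\sqrt p)$ layers we therefore have $\|x-\bar x-x^*\|^2\le\delta$ for the rest of the window. In particular, at most $\beta p$ of the $x_i$ lie outside an interval of length $a+2\epsilon$.

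**Stage 3: the edges.** By Lemma 6 and the choice of $\beta$, the mean increment of $U_{1/\epsilon}$ is now at most $-\tau/2$ whenever $U_{1/\epsilon}>a+12\epsilon$. After $O(\sqrt p)$ further layers, $U_{1/\epsilon}\le a+13\epsilon$. If $C'$ is large enough to cover both stages, (6) gives $\log\kappa\le a+15\epsilon=\log K$ at the end of the window. ∎

## 6. Comparison with Batch Normalization

Batch normalization takes $(D_\ell)_{jj}=1/\|z_j\|$, where $z_j$ is the $j$-th column of $X_\ell W_\ell$. In model (1), subtracting column means at every layer is the same as centering $X_0$ once, so we omit it.

PROPOSITION 1. *For $m\ge p\ge2$, batch normalization satisfies*
$$\limsup_{\ell\to\infty}\mathbb E\,\kappa(X_\ell)^4\ge\frac{p(p-1)}{4m}.$$

*Proof* Normalize $\operatorname{tr}\Lambda=1$. The matrix $M=\frac1m\sum_jg_jg_j^T/(g_j^T\Lambda g_j)$ preserves this trace. Put $Y=p\,g_1^T\Lambda g_1/\|g_1\|^2$ and $\kappa=\kappa(X_\ell)$. Then $\mathbb EY=1$, $Y\ge\kappa^{-2}$ and $\operatorname{Var}Y\le2\operatorname{tr}\Lambda^2\le2\kappa^2/p$. So
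$$\operatorname{tr}(\mathbb EM)/p=\mathbb EY^{-1}=1+\mathbb E[(Y-1)^2/Y]\le1+2\kappa^4/p .$$
By Cauchy–Binet, $\mathbb E\det M=\prod_{i<p}(1-i/m)\det\mathbb EM$. Hence
$$\mathbb E\log\det M\le2\kappa^4-\frac{p(p-1)}{2m}.$$
If the claim failed, $\mathb b E\log\det\Lambda$ would tend to $-\infty$ while $\mathbb E\kappa^4$ stayed bounded. This contradicts $\det\Lambda\ge(p\kappa^2)^{-p}$. ∎

Algorithm 1 needs a singular value decomposition at every layer. The exponent $3/2$ is available without one. With $q=\lceil\log p\rceil$, define
$$\kappa_q=(\operatorname{tr}\Lambda^q\cdot\operatorname{tr}\Lambda^{-q})^{1/(2q)},\qquad\text{so that}\quad\kappa\le\kappa_q\le e\kappa .$$

PROPOSITION 2. *There are absolute constants $c_0,c,C>0$ with the following property. Let $p$ be large, $m\ge Cp^{3/2}\log^2p$ and $\theta=c_0/q$. The rule*
$$(D_\ell)_{jj}^2=1-\theta\tanh\xi_j,\qquad\xi_j=\frac{\|z_j\|^2-\|X_\ell\|_F^2}{\|X_\ell^TX_\ell\|_F},$$
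*satisfies*
$$\mathbb E\,\kappa(X_\ell)^4\le C+Ce^{-c\ell/(\sqrt p\log p)}\kappa(X_0)^4\qquad\text{for all }\ell.$$
*So does the rule that chooses $D_\ell$ to minimize $\kappa_q(X_{\ell+1})$.*

*Proof* Normalize $\omega_j=(D_\ell)^2_{jj}/(m\,\mathbb E(D_\ell)_{11}^2)$ and let $y=\lambda_p/\|\lambda\|_2\in[p^{-1/2},1]$. Each $\xi_j$ has mean $0$ and variance $2$. Integration by parts as in Lemma 5 shows that $\mathbb EE$ is diagonal with $-\mathbb EE_{ii}\asymp\theta\lambda_i/\|\lambda\|_2$. By (F3), $\mathbb E\|E\|^2\le C(\theta^2y^2+p/m)$, and $q\|E\|\le\frac12$ except with probability $2e^{-cm/q^2}$.

On that event, $M^{\pm q}\preceq I\pm qE+Cq^2\|E\|^2I$. Let $\nu_i^\pm\propto\lambda_i^{\pm q}$ be probability vectors. By (F5), the ratio $\chi=(\kappa_q(X_{\ell+1})/\kappa_q(X_\ell))^4$ satisfies
$$\chi\le1+2\sum_i(\nu_i^+-\nu_i^-)E_{ii}+Cq\|E\|^2 .$$
The exceptional event is negligible by (F2), since $\chi\le\kappa(M)^2$.

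Log-convexity of moments gives $\sum\nu_i^+\lambda_i\ge\lambda_p/e$ and $\sum\nu_i^-\lambda_i\le e\lambda_1$. So when $\kappa_q$ exceeds a large constant,
$$\mathbb E\chi\le1-c\theta y+Cq(\theta^2y^2+p/m)\le1-c'\theta p^{-1/2},$$
provided $c_0$ is small and $m$ is as stated. Otherwise $y\le Cp^{-1/2}$ and $\mathbb E\chi\le1+C\theta p^{-1/2}$. In both cases,
$$\mathbb E\,\kappa_q(X_{\ell+1})^4\le(1-c'\theta p^{-1/2})\,\kappa_q(X_\ell)^4+C\theta p^{-1/2}.$$
The minimizing rule satisfies this inequality as well. Iterating proves both claims. ∎

REMARK 1. For a well conditioned layer, column norms differ by a relative amount of order $p^{-1/2}$, and batch normalization responds by the same amount. The rule in Proposition 2 responds to these differences far more strongly. Equalizing the columns is thus much less than a diagonal scaling can do with the same information.

## 7. Conclusion

For Gaussian linear networks in high dimension, we found the critical width $c_*p^{3/2}$ for adaptive diagonal preconditioning and the best condition number $\exp(\pi/\sqrt{\alpha^2-1})$ that can be maintained above it. Batch normalization requires a width larger by a factor of order at least $\sqrt p$ to keep $\mathbb E\kappa^4$ bounded.

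The results concern a fixed batch, untrained weights, and scalings that do not see later layers. We have not treated nonlinear activations. We also do not know whether minimizing $\kappa$ itself at each layer attains the critical width.

## Appendix A: Basic Facts about Random Matrices

We freely use hypercontractivity: all $L^r$ norms of a Gaussian polynomial of bounded degree are comparable, with constants depending only on $r$ and the degree.

**(F1)** (Chen et al. (2012), Theorem A.1) For independent positive semidefinite $d\times d$ matrices $Y_j$ and $r\ge1$,
$$\big\|\,\|\textstyle\sum Y_j\|\,\big\|_{L^r}\le C\|\textstyle\sum\mathbb EY_j\|+C(r+\log d)\big\|\max_j\|Y_j\|\big\|_{L^r}.$$

**(F2)** (Vershynin (2012)) The extreme singular values of a $p\times d$ standard Gaussian matrix, $d\ge p$, have means in $[\sqrt d-\sqrt p,\sqrt d+\sqrt p]$. A $1$-Lipschitz function of the matrix deviates from its mean by more than $u$ with probability at most $2e^{-u^2/2}$.

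Consequently $\mathbb E\|(GG^T/m)^{\pm1}\|^\theta\le C^\theta$ for large $p$, $m\ge16p$ and $1\le\theta\le\log^2p$. Indeed, the norm of the inverse exceeds $4$ with probability at most $2e^{-cm}$. On that event use Cauchy–Schwarz and bound the norm by the trace, a sum of $p$ variables distributed as $m/\chi^2_{m-p+1}$.

**(F3)** (Vershynin (2012)) For $m\ge p$ i.i.d. vectors $y_j\in\mathbb R^p$ with bounded sub-Gaussian norm,
$$\mathbb P\Big(\big\|\tfrac1m\textstyle\sum y_jy_j^T-\mathbb Ey_1y_1^T\big\|>C\sqrt{p/m}+u\Big)\le2e^{-cm\min(u,u^2)} .$$

**(F4)** (Meckes (2019), Chapter 5) A function of a Haar matrix in $SO(p)$ that is $1$-Lipschitz in Frobenius norm deviates from its mean by more than $u$ with probability at most $2e^{-cpu^2}$.

**(F5)** (Bhatia (1997, 2007)) For $A,B\succ0$ and integers $q\ge1$,
$$\operatorname{tr}(A^{1/2}BA^{1/2})^q\le\operatorname{tr}(A^qB^q),\qquad\|\log(A^{1/2}BA^{1/2})\|_F\ge\|\log A+\log B\|_F .$$

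## Appendix B: Omitted Proofs

**Proof of Lemma 3.** (i) Translate so that $x_1=0$. For smooth $f$, we can write $\int f\,d\mu_E=p^{-1}\operatorname{tr}\varphi(\Lambda^{1/2}(I+E)\Lambda^{1/2})$. Here $\varphi\in C_c^\infty(\mathbb R)$ equals $f(\frac12\log\lambda)$ on a fixed interval containing the spectrum.

By Duhamel's formula and Hölder's inequality, the $k$-th derivative of $\operatorname{tr}e^{itB}$ in directions $B_1,\dots,B_k$ is at most $|t|^k$ times the product of their Schatten $k$-norms. Fourier inversion transfers this bound to $\operatorname{tr}\varphi$. The case $k=3$ gives the stated estimate for
$$\operatorname{Rem}(E):=\int f\,d(\mu_E-\mu)-T_f(E).$$
The case $k=2$ shows that any uniformly smooth linear statistic changes by $O(\|\operatorname{diag}E\|_F/\sqrt p+\|E\|_F^2/p)$. This applies to $\bar x$ and, uniformly in $t$, to $\Psi(t)$.

Integration by parts gives $R=\int\Theta(\Psi(t))\,dt$, with $\Theta(u)=-\int_0^uh$. Its first variation is $r_\mu$, and its linearization error is at most a constant times the square of the largest change in $\Psi$. The linearization error of $\operatorname{Var}$ is minus the square of the change in $\bar x$. This proves (i).

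(ii) Let $\tilde x_i$ be the new log singular values and let $\mathcal S=\{k,\dots,p\}$. Interlacing and operator concavity of the logarithm give
$$2\sum_{i\in\mathcal S}(\tilde x_i-x_i)\ge\log\det M_{\mathcal{SS}}\ge\sum_{i\in\mathcal S}(\log M)_{ii},$$
with equality for $k=1$. Since $r_\mu'(x_i)$ is nondecreasing, summation by parts and Lemma 2(ii) prove the claim for $R$. For $\operatorname{Var}$, apply (F5) to $\Lambda$ and $M$ rescaled to determinant one. This gives $4p\operatorname{Var}(\mu_E)\ge\|(\log\Lambda)^\circ+(\log M)^\circ\|_F^2$, and expanding the square finishes the proof. ∎

**Proof of Lemma 4.** (i) Let $A_j=g_jg_j^T-I$. As a vector in the space of symmetric matrices, $A_j$ has covariance $2\,\mathrm{Id}$ and squared norm $O_*(p^2)$. The trace bound follows from $\operatorname{tr}A_j=O_*(\sqrt p)$.

The quadratic form equals $\omega^T\Gamma\omega$, where $\Gamma_{jl}=\langle A_j,J\circ A_l\rangle$ and $\circ$ is the entrywise product. Computing variances gives $\Gamma_{jj}=\sum J_{ik}+O_*(p^{3/2})$, and $\Gamma_{jl}=O_*(p)$ for $j\ne l$.

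For the off-diagonal part we use the decoupling argument of Vershynin (2012). This part is four times the average, over uniformly random $\mathcal S\subset\{1,\dots,m\}$, of the block $\Gamma_{\mathcal S,\mathcal S^c}$ padded with zeros. Fix $\mathcal S$. By (F1), $\|\sum_{j\in\mathcal S}A_j\otimes A_j\|=O_*(p^2)$. Given $(A_j)_{j\in\mathcal S}$, the columns of the block are independent. Their second moment matrices have norm $O_*(p^2)$, and their squared lengths are $O_*(mp^2)$. A second application of (F1) bounds the squared norm of the block by $O_*(mp^2)$. Hence
$$\big\|\Gamma-(\textstyle\sum J_{ik})I\big\|=O_*(p^{7/4}).$$

(ii) Extend $\log$ from $[1/L,L]$ to a Lipschitz function $\varphi$ on $\mathbb R$. For fixed $\omega$, the law of $B=\varphi(I+E(\omega))^\circ$ is invariant under orthogonal conjugation. The map $O\mapsto\operatorname{tr}(HOBO^T)$ has mean zero and Lipschitz constant at most $2\|H\|\|B\|_F$. By (F4),
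$$|\operatorname{tr}(HB)|\le\tfrac12\|B\|_F\sqrt{r/p}\,\log p$$
except with probability $2e^{-cr\log^2p}$.

At most $p^{12r}$ admissible vectors have $r$ nonzero entries, all in $p^{-10}\mathbb Z$. A union bound covers these for all $r\ge1$. Overwhelmingly, rounding any $\omega$ down to this grid changes $E$, and hence $B$, by $O(p^{-7})$ in Frobenius norm. This proves (ii).

(iii) Let $d=\lfloor p^{1.1}/2\rfloor$ and $k=\lceil p^{0.1}\rceil$. For a fixed set of $d$ columns of $G$, consider the root mean square of the $k$ largest singular values, and that of the $k$ smallest. Each is a $k^{-1/2}$-Lipschitz function of $G$. By (F2) and a union bound over at most $m^d$ sets, both are overwhelmingly within $\sqrt p+2\sqrt{d\log m/k}$ of $\sqrt d$ for every set.

So if $\omega$ is uniform on $d$ columns, the top $k$ eigenvalues of $E(\omega)$ have mean at most $Cp^{-0.05}\sqrt{\log p}$. The bottom $k$ have mean at least the negative of this. The first mean is convex in $\omega$ and the second is concave. Under the hypothesis, $\omega/|\omega|$ has entries at most $1/d$, so it is a convex combination of such uniform vectors. This proves (iii).

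(iv) Let $\xi_j=g_j^THg_j/\sqrt{2p}$, so that $\operatorname{tr}(HE)/(2p)=\sum\omega_j\xi_j/\sqrt{2p}$. The $\xi_j$ are centered, with variance at most $b^2$ and bounded moments. The central limit theorem, convexity of $(\cdot)_+^2$, and concentration of the empirical mean give, overwhelmingly,
$$\frac1m\sum_j(bt_*-\xi_j)_+^2\le b^2\,\mathbb E(t_*-\zeta)_+^2+o(1)=4b^2t_*\rho+o(1).$$
We may assume $\sum\omega_j\xi_j<0$. By the arithmetic-geometric mean inequality and Cauchy–Schwarz,
$$4bt_*|\omega|\Big(-\sum\omega_j\xi_j\Big)\le\Big(\sum\omega_j(bt_*-\xi_j)\Big)^2\le\|\omega\|_2^2\sum(bt_*-\xi_j)_+^2 .$$
The claim follows because $m\rho/\sqrt{2p}\sim(\alpha/\sqrt3)(p/4)$. ∎

**Proof of Lemma 6.** We first bound the Taylor remainder uniformly in $\Lambda$. For real $r$, consider
$$z\mapsto\operatorname{tr}\big(\Lambda^{1/2}(I+zE)\Lambda^{1/2}\big)^r\qquad\text{on the disc }|z|\,\|E\|\le\frac1{2(1+|r|)} .$$
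The matrix has positive definite Hermitian part, so this function is analytic. Weyl's majorant theorem (Bhatia (1997)), applied to $\Lambda(I+zE)$ or its inverse, bounds it by $C\operatorname{tr}\Lambda^r$. By Cauchy's estimate, if $(1+|r|)\|E\|\le\frac14$, the remainder after second order at $z=1$ is at most $C(1+|r|)^3\|E\|^3\operatorname{tr}\Lambda^r$.

Let $u=u(x)$, $f=\phi(\cdot-u)$ and $\mathcal Z=\int f'd\mu\ge b$. Define the nondecreasing probability vector $\nu_i=f_i'/(p\mathcal Z)$. Summing the remainder bound over $r=lb/2$ gives, on the overwhelming event $\|E\|\le p^{-1/5}$,
$$\int f\,d\mu_E=1+T_f(E)+O(q^3\|E\|^3).$$
Every $x_i$, and hence $u$, moves by at most $\|E\|$. Over such a distance $f'$ changes by a factor $1+O(q\|E\|)$. By the mean value theorem, the increment of $u$ is
$$\big(1+O(q\|E\|)\big)\,T_f(E)/\mathcal Z+O(q^3\|E\|^3). \tag{7}$$
Off the event, its modulus is at most $\|\log M\|$, which is negligible in every moment by Lemma 5.

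Next we bound $N_\mu(f)$. With $y_i=e^{b(x_i-u)}$, the logarithmic mean inequality gives
$$\frac{y_i^l-y_k^l}{x_i-x_k}\le b\sum_{j=0}^ly_i^jy_k^{l-j}.$$
Multiplying by $lb=jb+(l-j)b$ and summing over $l\le q$,
$$\frac{f_i'-f_k'}{x_i-x_k}\le b\big[f_i'(1+f(x_k))+f_k'(1+f(x_i))\big].$$
Since $\coth d\le1+1/d$ and $\int f\,d\mu=1$, it follows that
$$N_\mu(f)/\mathcal Z\le\sum_i\nu_i(2s_i-1)+2b .$$
In particular $\sum|J_{ik}|\le Cp^2\mathcal Z$. Also $|J_{ii}|\le Cqf_i'$. By Lemma 5, (7) is $O_*(p^{-1/2})$ and has mean at most
$$\tau\Big(-1-\sum_i\nu_ie(s_i)+2b+o(1)\Big(1+\sum_i\nu_i|v(s_i)|\Big)\Big).$$
Put $\mathcal E=\sum\nu_ie(s_i)$. Because $\nu$ and $e$ are nondecreasing, Chebyshev's sum inequality gives $\mathcal E\ge0$ and $\sum\nu_i|v(s_i)|\le\mathcal E+C$. So the mean is at most
$$\tau\big(-1-(1-o(1))\mathcal E+2b+o(1)\big).$$
The same calculation for $u(-x)$ gives this bound with $+1$ in place of $-1$ and with the order of the indices reversed. Adding the two bounds proves the first assertion.

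Finally, suppose $U_b>|\mathcal I|+10/b$. By symmetry we may assume that $u-5/b$ lies above $\mathcal I$, so at most $\beta p$ indices have $x_i>u-5/b$. The other indices have $f_i'\le be^{-5}/(1-e^{-5})^2<0.01b$, and so carry $\nu$-mass at most $0.01$.

Write $\nu$ as a mixture of uniform distributions on terminal segments of $\{1,\dots,p\}$. A segment of length at least $3\beta p/2$ puts at least a third of its mass on those other indices. Such segments therefore have total weight at most $0.03$. The average of $e(s_i)$ is nonnegative on every terminal segment, and is at least $\bar e(3\beta/2)-o(1)$ on the shorter ones. Thus $\mathcal E\ge0.97\,\bar e(3\beta/2)-o(1)$, which proves the second assertion. ∎
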